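# Sharp depth–width trade-offs for the decision boundaries of root lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a ReLU network of given depth must be to approximate the decision boundary function of the lattice $A_n$. Take a domain with $2^M\ge n^5$ periods in each direction, $L$ hidden layers, and a root mean square error $n^{-a}$ with $a>3/2$. The optimal width $w$ satisfies

$$\log_2 w=\min\Big\{\frac{M}{L-1},\ \frac{M+(\kappa+o(1))n}{L}\Big\}+O(\log n),\qquad \kappa=2.28\ldots$$

In $L_1$, the lower bound holds with $0.65$ in place of $\kappa$. We also prove an exponential $L_1$ gap between one and two hidden layers on a single fundamental parallelotope. For a boundary function of $D_n$, networks below the $L_1$ thresholds do asymptotically no better than a constant. The measure is uniform and the weights are unrestricted throughout.

## 1. Introduction and main results

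This work takes up the study of lattice decoding by neural networks begun by Corlay, Boutros, Ciblat and Brunel [1, 2]. It can be read without their articles. We consider two issues raised in [1]: how the dimension enters Telgarsky's separation bound [4], and whether lattice functions show the benefit of depth on a domain of fixed size. Appendix A surveys related results and gives the origin of our tools.

The decision boundary function $f$ of a lattice is a periodic, continuous, piecewise linear function. Comparing a received point with its graph decodes one integer coordinate. The main theorem of [1] makes two statements about $A_n$.

- On the fundamental parallelotope, an affine function approximates $f$ with an error that tends to $0$ as $n\to\infty$.
- On a domain enlarged by a factor $2^M$, a network of depth $3M+O(n^2)$ and linear width computes $f$. A network of depth $L$ and width $w$ with $L\log_2w\le M-n$ has $\int|f-g|=\Omega(2^{(n-1)M}/n^n)$.

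In the second statement the dimension weakens both the width threshold and the error. We show that it actually raises the threshold, and we find by how much.

### 1.1 Main results

1. We replace the threshold $M-n$ by $M+0.65n$, and the error $2^{(n-1)M}/n^n$ by $2^{(n-1)M}/(3n)$. This holds as long as the first $L-1$ layers alone cannot resolve the periods, and a condition of this kind is necessary (Theorem 4).

2. In $L_2$ we find the exact threshold $M+(\kappa+o(1))n$, with matching networks at every depth (Corollary 5). Counting oscillations gives only the exponent $M/L$.

3. The $L_2$ result comes from a theorem on arbitrary periodic Lipschitz functions, hence on arbitrary lattices. It shows that the number of periods and the number of significant Fourier coefficients *multiply* (Theorem 2).

4. On the fundamental parallelotope of $A_n$, one hidden layer needs $2^{\Omega(n)}$ neurons to reach a mean error below $n^{-3/2}/3$, whatever its activations. Two hidden layers of polynomial width suffice. The rate of affine approximation claimed in [1] must therefore be corrected (Section 2.2).

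5. For a boundary function of $D_n$, both $L_1$ lower bounds hold with relative error $1-o(1)$ (Theorem 6). This gives a gap theorem without periodic extension, of the kind suggested in [1].

The results on $A_n$ and $D_n$ are asymptotic in $n$. We do not determine the exact constant in $L_1$, and the constant in the exponent of item 4 is very small.

## 2. Networks, lattices, and the boundary function

### 2.1 Networks and norms

The depth $L$ of a network is its number of hidden layers, and its width is the size of the largest one. The output is affine in the last hidden layer. Weights are arbitrary real numbers.

A *ridge function* has the form $x\mapsto\psi(a\cdot x)$, with $\psi$ Borel and locally bounded. A hidden layer of $k$ neurons with such activations computes a sum of $k$ ridge functions.

The norm $\|\cdot\|_{p,\Omega}$ is taken for the uniform **probability** measure on $\Omega$. We set $m=n-1$. For a $\mathbb Z^m$-periodic function $F$:

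- $\langle F\rangle$ is its mean, and $\hat F(\xi)$ are its Fourier coefficients;
- $\lambda(F)=\sup_\xi|\hat F(\xi)|$;
- $\sigma_N(F)$ is the $L_2$ norm left after removing its $N$ largest Fourier terms.

We write $\lfloor y\rceil$ for the nearest integer, $\operatorname{sq}(y)=(-1)^{\lfloor y\rceil}$, $e(y)=e^{2\pi iy}$ and $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. Unit coordinate vectors are denoted $\varepsilon_j$, and the all-one vector $\mathbf 1$.

### 2.2 The boundary function

Let $b_1,\dots,b_n$ be a lattice basis, and let $\Lambda_0$ be generated by $b_2,\dots,b_n$. Heights are measured orthogonally to $\Lambda_0$. The boundary function $f(\beta)$ is the height, above $\sum_{j\ge2}\beta_jb_j$, of the point equidistant from the layers $\Lambda_0$ and $\Lambda_0+b_1$. It is $\mathbb Z^m$-periodic in $\beta$. For a Voronoi-reduced basis, such as the basis of $A_n$ below, it is the extended function of [1].

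Let $\alpha=2^M$, with $M\ge0$ an integer. The domain $\mathcal D_M$ is the projection on the span of $\Lambda_0$ of the parallelotope generated by $b_1,\alpha b_2,\dots,\alpha b_n$. We work in the coordinates $\beta$, since a linear change of variables affects neither network sizes nor normalized errors.

For $A_n\subset\mathbb Z^{n+1}$, take $b_1=\varepsilon_0-\varepsilon_1$ and $b_j=\varepsilon_j-\varepsilon_1$ for $2\le j\le n$. This is the basis of [1], with Gram matrix $J_n+I_n$. The projection of $b_1$ is $\frac1n\sum_{j\ge2}b_j$, so

$$\mathcal D_M=[0,\alpha]^m+[0,\tfrac1n]\mathbf 1,\qquad \operatorname{Vol}(\mathcal D_M)=\alpha^m\Big(1+\frac m{n\alpha}\Big).\tag{1}$$

Euclidean volumes are $\sqrt n$ times larger. Put $t=(-\sum_j\beta_j,\beta_2,\dots,\beta_n)\in\mathbb R^n$ and

$$\nu(t,\tau)=\sum_{j=1}^n\lfloor t_j+\tau\rfloor,\qquad q(t)=\min\{\tau:\nu(t,\tau)\ge0\},\qquad h=\sqrt{1+1/n}.$$

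**Lemma 1.** *For $A_n$ we have $f=(1-q)/h$. This function takes values in $[0,1]$ and is $1$-Lipschitz for the $\ell_1$ norm of $\beta$. If $\beta$ is uniform on $[0,1]^m$, then $nq$ is distributed as a sum $S_m$ of $m$ independent uniform variables on $[0,1]$.*

The proof is in Appendix B.1. By the lemma, decoding with the hyperplane at height $h/2$ fails with probability

$$\frac{\langle|f-h/2|\rangle}{h}=\frac{\mathbb E|S_m-m/2|}{n+1}\sim\frac1{\sqrt{6\pi n}}.$$

The limit in the first statement of [1] is thus correct. The rate $2^n/n!$, given in its proof and in the corollary that follows it, is not.

## 3. (In)approximability of periodic functions and of the $A_n$ boundary

We begin with a result that is not tied to a particular lattice.

**Theorem 2.** *Let $s\ge\max(n,4)$ and $\alpha\ge1$ be integers, and let $Q=[0,\alpha]^m$. Let $F:\mathbb R^m\to[-1,1]$ be $\mathbb Z^m$-periodic and $s$-Lipschitz for the $\ell_1$ norm.*

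*1. Let $g$ be computed by a ReLU network with hidden widths $w_1,\dots,w_L$. Put*
$$P=\prod_{l<L}(w_l+1),\qquad N=\lceil s^{18}(1+Pw_L/\alpha)\rceil,$$
*and assume $P\le\alpha/s^5$. Then, for every measurable $\mathbb Z^m$-periodic $\chi:\mathbb R^m\to[-1,1]$,*
$$\|F-g\|_{2,Q}\ge(1-3/s)\big(\sigma_N(F)-2s^{-3}\big),$$
$$\|F-g\|_{1,Q}\ge(1-3/s)\big(\langle F\chi\rangle-4\sqrt{N\lambda(\chi)}-2s^{-3}\big).$$

*2. For all integers $N,R,L\ge1$, some ReLU network of depth $L$ has $\|F-g\|_{2,Q}\le\sigma_N(F)+1/s$, with $w_l\le2nR$ for $l<L$ and $w_L\le4s^4N\lceil\alpha/R^{L-1}\rceil$.*

**Sketch of proof.** On most cubes of side about $s^3$, the first $L-1$ layers are affine and few neurons of the last layer switch. There $g$ is a short sum of ridge functions. Averaging it against polynomial densities on a simplex gives a low-rank kernel that approximates $F(u+v)$. Conversely, $L-1$ layers can shrink the domain by a factor $R^{L-1}$, and the last layer can sum $N$ waves. The complete proof is in Appendix B.3. ∎

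A single period leaves no room for these large cubes. The next proposition covers that case.

**Proposition 3.** *There is $c_0>0$ such that the following holds for large $m$. On $C=[-\frac12,\frac12]^m$, let*
$$\chi(x)=\rho\Big(\sum_jx_j\Big)\prod_j\operatorname{sign}(x_j).$$
*Assume that $\rho$ and $F$ are Borel functions with values in $[-1,1]$. Then every sum $g$ of at most $2^{c_0m}$ ridge functions satisfies*
$$\|F-g\|_{1,C}\ge\int_CF\chi-2^{-c_0m}.$$

**Sketch of proof.** The $2^d$ orthants of a $d$-dimensional cross-polytope are simplices that share $2d+1$ vertices. Their projections on a line span a spline space of dimension $O(d^2)$. Averages of $g$ over translated products of these simplices therefore form a matrix of low rank, while the values of $\chi$ form a multiple of a Hadamard matrix. The complete proof is in Appendix B.4. ∎

Our main theorem involves the entropy of the power spectrum of the square wave:

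$$\kappa=\frac{16}{\pi^2}\sum_{k=1,3,5,\dots}\frac{\log_2(\pi k/2)}{k^2}=2.28\ldots$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $\eta,a>0$, and let $n$ be large in terms of $\eta$ and $a$ only. Let $f$ be the boundary function of $A_n$, and take all norms on $\mathcal D_M$.*

*1. If $M=0$, every sum $g$ of at most $2^{cn}$ ridge functions has $\|f-g\|_1\ge\frac13n^{-3/2}$.*

*2. Let $g$ be computed by a ReLU network of depth $L$ and width $w$ such that*
$$(L-1)\log_2(w+1)\le M-5\log_2n.\tag{2}$$
*Then*
$$L\log_2(w+1)\le M+0.65\,n\quad\Longrightarrow\quad\|f-g\|_1\ge\tfrac13n^{-3/2},$$
$$L\log_2(w+1)\le M+(\kappa-\eta)n\quad\Longrightarrow\quad\|f-g\|_2\ge\tfrac13n^{-3/2}.$$

*3. For $M\ge0$, $L\ge2$ and $0<\epsilon<1$, a ReLU network of depth $L$ and width $O(n^2\epsilon^{-1}2^{M/(L-1)})$ achieves $\|f-g\|_2\le\epsilon$.*

*4. For $M\ge5\log_2n$ and $L\ge1$, a ReLU network of depth $L$ and width $n^{O(1+a)}2^{(M+(\kappa+\eta)n)/L}$ achieves $\|f-g\|_2\le n^{-a}$.*

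**Sketch of proof.** The function $f$ has correlation about $0.69\,n^{-3/2}$ with the checkerboard $\prod_j\operatorname{sq}(t_j)$, whose Fourier coefficients are at most $(2/\pi)^{n-2}$. Proposition 3 and Theorem 2 turn this into the $L_1$ bounds. The Fourier coefficients of $f$ are explicit products, and $\sigma_N(f)$ drops sharply at $N\approx2^{\kappa n}$. Item 3 evaluates $\nu(t,\tau)$ on a grid of values of $\tau$. The complete proof is in Appendices B.5 and B.6. ∎

Items 2 to 4 give the optimal width. We read $M/(L-1)$ as $+\infty$ when $L=1$.

**Corollary 5.** *Fix $a>3/2$. Let $W_p$ be the least width of a ReLU network of depth $L$ with $\|f-g\|_{p,\mathcal D_M}\le n^{-a}$. As $n\to\infty$, uniformly in $L\ge1$ and $M\ge5\log_2n$,*
$$\log_2W_2=\min\Big\{\frac M{L-1},\frac{M+(\kappa+o(1))n}L\Big\}+O(\log n),$$
$$\log_2W_2\ge\log_2W_1\ge\min\Big\{\frac M{L-1},\frac{M+0.65n}L\Big\}-O(\log n).$$

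In particular, the $L_1$ exponent is also exact when $M\le0.65(L-1)n$.

In the normalization of [1], the $L_1$ bound of item 2 reads $\int|f-g|\ge2^{(n-1)M}/(3n)$. We count $w+1$ pieces per layer where [1] counts $w$. Their hypothesis $L\log_2w\le M-n$ implies all hypotheses of item 2 whenever $L\le nw/2$, since then $(1+1/w)^L\le e^{n/2}$. This includes their example $M=n^2$, $L=n$, $w=2^{n-1}$.

## 4. A gap with full relative error for $D_n$

For $A_n$, the error $n^{-3/2}$ is smaller than the typical oscillation $n^{-1/2}$ of $f$. For $D_n$, the whole oscillation is hard to approximate.

Take $b_j=\varepsilon_j+\varepsilon_n$ for $j<n$, and $b_n=2\varepsilon_n$. This is the Construction A basis of [1], but we decode the coordinate of a short vector, whereas [1] decodes that of the long one. Here $\mathcal D_M=[0,\alpha]^{n-2}\times[0,\alpha+\frac12]$.

**Theorem 6.** *Let $f$ be this boundary function, and take all norms on $\mathcal D_M$. Then $\|f-\frac12\|_1=\frac1{2n}$. For an absolute constant $c>0$ and large $n$, the following hold.*

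*1. If $M=0$, every sum $g$ of at most $2^{cn}$ ridge functions has $\|f-g\|_1\ge(1-2^{-cn})\frac1{2n}$. Two hidden ReLU layers of width $O(n^2/\epsilon)$ achieve any error $\epsilon\in(0,1)$.*

*2. Every ReLU network satisfying (2) and $L\log_2(w+1)\le M+0.65n$ has $\|f-g\|_1\ge(1-O(1/n))\frac1{2n}$.*

*3. A ReLU network of depth at most $M+2\lceil\log_2(n+1)\rceil$ and width at most $2n$ computes $f$ exactly on $\mathcal D_M$.*

**Sketch of proof.** The sign of $f-\frac12$ is itself a checkerboard, so the correlation in our lower bounds equals $\|f-\frac12\|_1$. The exact network folds each coordinate and combines the results along a binary tree. The complete proof is in Appendix B.7. ∎

## Appendix A. Earlier results on the benefit of depth

Separation results can be sorted by the depths they exclude, by their dependence on the dimension, and by the measure they use.

**Lattice functions.** The lower bounds of [2, 3] concern exact decoding with one hidden layer. The approximation bound we improve is that of [1].

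**All depths, uniform measure.** Telgarsky [4] and Arora et al. [5] count pieces along a line. For a function with $2^M$ periods this gives a width of order $2^{M/L}$, with no gain from the dimension. Bresler and Nagaraj [6] obtain depth-dependent rates for classes defined by Fourier norms.

**One hidden layer.** Bounds exponential in the dimension were proved under heavy-tailed measures in [7, 8], and under weight restrictions in [9, 10]. Gaussian inputs are treated in [11].

The result closest to Proposition 3 is due to Zhu and Ren [12]. In the mean-square setting, they obtain an exponential separation on a uniform cube against arbitrary square-integrable ridge functions. The existence of such a separation is therefore not new here. Proposition 3 holds in $L_1$ and applies to the lattice functions on their own fundamental domain. With unrestricted weights, an $L_2$ lower bound does not imply an $L_1$ one, because the error may sit on a tiny set. Malykhin [19] shows that low-dimensional approximation does behave differently in the two norms.

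**Adjacent depths.** Safran [13] separates all adjacent depths exponentially, under a distribution carried by widely separated cubes. His depth gap is finer than ours, but it gives no comparable bound for the uniform measure on a convex domain. For that measure, we know of no earlier bound that multiplies the oscillation count by a factor exponential in the dimension at every depth, nor of an exact exponent as in Corollary 5.

**Borrowed tools.**

- The rounding descriptions of $A_n$ and $D_n$ go back to Conway and Sloane [15].
- Counting pieces on a line comes from [4], and restricting to a set where early layers are affine from [13, 14].
- A spread spectrum as an obstacle to one hidden layer is the idea of [7, 8].
- Maiorov [18] exploits the small number of parameters left when ridge functions are tested against polynomials. The link between simplices and splines is due to Curry and Schoenberg [16].
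- The Hadamard matrix is the classical hard instance of [20], also used in [10].
- Our $L_1$ rank bound is a short consequence of Lewis's theorem [17].
- Approximating an order statistic by counting is done in [14, 21], and building waves with depth in [6].

## Appendix B. Complete proofs

### B.1 Proof of Lemma 1: closed form of the boundary

The function $\nu(t,\tau)$ is nondecreasing in $\tau$ and in each $t_j$. It is unchanged when an integer vector of sum zero is added to $t$. Hence $q$ is periodic, and
$$|q(t)-q(t')|\le\|t-t'\|_\infty\le\|\beta-\beta'\|_1.$$

By continuity we may assume that the $t_j$ have distinct fractional parts. Then $\nu(t,\cdot)$ has unit jumps. So $\nu(t,q)=0$, and exactly one index $i$ has $t_i+q\in\mathbb Z$. Put $z_j=\lfloor t_j+q\rfloor$ and $r=t-z$. Then $z\in\Lambda_0$, $r_i=-q$, and $r$ lies in

$$R_i=\Big\{r:\ \sum_jr_j=0,\quad 0\le r_j-r_i<1\text{ for all }j\Big\}.$$

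Conversely, on $R_i$ we have $q=-r_i$ and $z=0$. Up to null sets, the $n$ congruent parallelotopes $R_i$ thus partition a fundamental region of $\Lambda_0$. On $R_i$, the $m$ differences $r_j-r_i$ are independent and uniform, and their sum is $nq$. This gives the law of $q$ and $0\le q<1$.

Both $z$ and $z-\varepsilon_i$ are closest integer vectors to $t+(q-\frac12)\mathbf 1$. Among vectors of a given coordinate sum, the squared distances to this point and to $t$ differ by a constant. So $z$ and $z-\varepsilon_i$ are closest to $t$ among the integer vectors of sum $0$ and $-1$ respectively.

The layer $\Lambda_0+b_1$ has height $h$. It projects onto the integer vectors of sum $-1$, shifted by $\mathbf 1/n$. Equating the distances to the two layers gives

$$f^2+\|r\|^2=(f-h)^2+\|r+\varepsilon_i-\mathbf 1/n\|^2=(f-h)^2+\|r\|^2-2q+1-\tfrac1n.$$

Hence $hf=1-q$. ∎

### B.2 Three lemmas and an identity

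A kernel has *rank at most $r$* if it equals $\sum_{i\le r}\phi_i(u)c_i(v)$ with bounded measurable factors. In all applications $v$ ranges over a bounded set.

**Lemma 7.** *(i) Let $\mathcal T\subset\mathbb R^d$ be finite and let $a\in\mathbb R^d$. Consider the random vectors $X$ that are supported on a $d$-simplex with vertices in $\mathcal T$ and have there a polynomial density of degree at most $D$. The laws of $a\cdot X$ span a space of dimension at most $|\mathcal T|(D+d)$.*

*(ii) Let $(X_u)$ be bounded random vectors with finitely many distinct laws, depending measurably on $u$. Suppose that, for every $a$, the laws of $a\cdot X_u$ span a space of dimension at most $r$. If $g$ is a sum of $k$ ridge functions, then $G(u,v)=\mathbb E\,g(v+X_u)$ has rank at most $kr$.*

*Proof.* (i) The case $a=0$ is trivial. Otherwise, let $y$ vary between two consecutive values of $a\cdot\mathcal T$. The section of a simplex by $\{a\cdot x=y\}$ keeps its combinatorial type, and its vertices are affine in $y$. Triangulating these sections in a fixed way shows that the density of $a\cdot X$ is a polynomial of degree at most $D+d-1$ on the interval. There are fewer than $|\mathcal T|$ intervals.

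(ii) Consider one term $\psi(a\cdot x)$, and let $\mu_u$ be the law of $a\cdot X_u$. Choose a basis among these laws and write $\mu_u=\sum_i\phi_i(u)\mu_{u_i}$. The term contributes $\sum_i\phi_i(u)\int\psi(a\cdot v+y)\,d\mu_{u_i}(y)$. ∎

**Lemma 8.** *Let $F,G,H$ be real kernels on a product of two probability spaces. Assume that $|F|,|H|\le1$, that $G$ has rank at most $r$, and that*
$$|\mathbb E[H(u,v)\phi(u)c(v)]|\le\lambda\|\phi\|_2\|c\|_2\quad\text{for all }\phi,c.$$
*Then $\mathbb E|F-G|\ge\mathbb E[FH]-4\sqrt{r\lambda}$.*

*Proof.* The claim is immediate if $G=0$, $\lambda=0$ or $\mathbb E|G|>2$, so exclude these cases. Lowering $r$ if needed, the functions $G(\cdot,v)$ lie in a subspace of $L_1$ of dimension exactly $r$.

Lewis's theorem [17] states that such a subspace has a basis $\phi_1,\dots,\phi_r$ for which $S=(\sum_i\phi_i^2)^{1/2}$ satisfies
$$\mathbb ES=1,\qquad\mathbb E[\phi_i\phi_j/S]=\mathbb 1_{i=j}/r,$$
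with the convention $0/0=0$. Write $G=\sum_i\phi_i(u)c_i(v)$. Then $c_i(v)=r\,\mathbb E_u[G\phi_i/S]$, and so $(\sum_ic_i(v)^2)^{1/2}\le r\|G(\cdot,v)\|_1$.

Let $U=\{S\le1/\delta\}$ and $V=\{v:\|G(\cdot,v)\|_1\le2/\delta\}$. Each has probability at least $1-\delta$. Moreover
$$\sum_i\|\phi_i\mathbb 1_U\|_2^2\le1/\delta,\qquad\sum_i\|c_i\mathbb 1_V\|_2^2\le4r^2/\delta.$$
By Cauchy–Schwarz, $|\mathbb E[GH\mathbb 1_{U\times V}]|\le2r\lambda/\delta$. Therefore
$$\mathbb E|F-G|\ge\mathbb E[(F-G)H\mathbb 1_{U\times V}]\ge\mathbb E[FH]-2\delta-2r\lambda/\delta.$$
Take $\delta=\sqrt{r\lambda}$. ∎

**Lemma 9.** *Let $Q=[0,\alpha]^m$ be partitioned into finitely many convex sets, such that every axis-parallel line meets at most $P$ of them. Then $x+[0,\ell]^m$ lies in a single part for all $x\in Q$ outside a fraction at most $m\ell P/\alpha$.*

*Proof.* For a part $E_0$, put $E_j=E_{j-1}\cap(E_{j-1}-\ell\varepsilon_j)$ for $1\le j\le m$. These sets are convex, and $x\in E_m$ exactly when the cube lies in $E_0$. A line of direction $\varepsilon_j$ meets $E_{j-1}\setminus E_j$ in length at most $\ell$, and only if it meets $E_0$. By Fubini, step $j$ removes a total volume at most $\ell P\alpha^{m-1}$ from all the parts together. ∎

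We also use a classical identity. For $0<\theta<1$,

$$y\mapsto\sum_{k\in\mathbb Z}\operatorname{sinc}^2(k+\theta)\,e((k+\theta)y)\ \text{ is the piecewise linear interpolant of }e(\theta y)\text{ at the integers.}\tag{3}$$

Indeed, the interpolant times $e(-\theta y)$ is the periodization of $\max(0,1-|y|)\,e(-\theta y)$, whose Fourier coefficients are $\operatorname{sinc}^2(k+\theta)$. Taking $y=0$ shows that these weights sum to $1$.

### B.3 Proof of Theorem 2: periodic functions

#### Proof of 1

*Step 1: localization.* Give a neuron one of two states, according to whether its input is positive. The states of the first $L-1$ layers partition $Q$ into convex sets, on each of which these layers are affine. On a line, layer $l$ splits each existing interval into at most $w_l+1$ intervals. So a line meets at most $P$ parts.

Let $\ell=s^3+n$ and $C_x=x+[0,\ell]^m$. Note that $m\ell\le s^4$. By Lemma 9, $C_x$ lies in one part except for a fraction $1/s$ of the points $x\in Q$.

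Refine the partition by the state of one neuron of layer $L$. A line now meets at most $2P$ parts, so $C_x$ lies in one refined part except for a fraction $2s^4P/\alpha$. Sum over the $w_L$ neurons and apply Markov's inequality. For a fraction at least $1-2/s$ of the points $x$, which we call good:

- $C_x\subset Q$, and the first $L-1$ layers are affine on $C_x$;
- at most $2s^5Pw_L/\alpha$ neurons of layer $L$ change state on $C_x$.

The other neurons add up to one affine function. On a good cube, $g$ is thus a sum of $k\le1+2s^5Pw_L/\alpha$ ridge functions.

*Step 2: a kernel of low rank.* Fix a good $x$ and put $K=s^{10}$. For $u\in[0,1)^m$, let $k_j=\lfloor Ku_j\rfloor+1$ for $1\le j\le m$, and $k_0=nK-\sum_{j\ge1}k_j\ge K$. Let $(Y_0,\dots,Y_m)$ have the Dirichlet law with density proportional to $\prod_jY_j^{k_j-1}$. Set $X_u=n(Y_1,\dots,Y_m)$.

The $j$-th coordinate of $X_u$ has mean $k_j/K$ and variance at most $k_j/K^2\le1/K$. Hence $\mathbb E\|X_u-u\|_1\le2ms^{-5}$, and $\bar F(u,v)=\mathbb EF(v+X_u)$ satisfies

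$$|\bar F(u,v)-F(u+v)|\le2s^{-3}.\tag{4}$$

All the $X_u$ live on one $m$-simplex inside $[0,n]^m$, with densities of degree $nK-n$. Let $v$ range over $x+[0,s^3]^m$, so that $v+X_u\in C_x$. By Lemma 7, $G(u,v)=\mathbb Eg(v+X_u)$ has rank at most $kn^2K\le ks^{12}\le N$.

Take $u$ and $v$ uniform and independent. The density of $v+X_u$ is at most $s^{-3m}\le e^{1/s}\ell^{-m}$. Jensen's inequality and (4) give, for $p=1,2$,

$$\|F(u+v)-G(u,v)\|_p\le e^{1/s}\|F-g\|_{p,C_x}+2s^{-3}.\tag{5}$$

*Step 3: the rank bound.* We have $F(u+v)=\sum_\xi\hat F(\xi)e(\xi\cdot u)e(\xi\cdot v)$. Both systems of exponentials are orthonormal, because both cubes have integer sides. The singular values of this kernel are therefore the $|\hat F(\xi)|$. By the Schmidt–Eckart–Young theorem, for $p=2$ the left side of (5) is at least $\Gamma_2=\sigma_N(F)$.

In the same way, the kernel $\chi(u+v)$ has operator norm $\lambda(\chi)$. By Lemma 8, for $p=1$ the left side of (5) is at least $\Gamma_1=\langle F\chi\rangle-4\sqrt{N\lambda(\chi)}$.

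*Step 4: averaging.* We may assume $\Gamma_p>2s^{-3}$. By Fubini,
$$\|F-g\|_{p,Q}^p\ge\alpha^{-m}\int_{x\text{ good}}\|F-g\|_{p,C_x}^p\,dx\ge(1-2/s)\,e^{-p/s}(\Gamma_p-2s^{-3})^p.$$
Both claims follow, since $(1-2/s)e^{-1/s}\ge1-3/s$. ∎

#### Proof of 2

By Parseval, $\sum_\xi4\pi^2\|\xi\|_2^2|\hat F(\xi)|^2\le ms^2$. So the frequencies with $\|\xi\|_1>s^3$ carry an $L_2$ norm at most $1/(2\pi s)$. Remove them from the $N$ largest terms of $F$, and call the resulting sum $T$. Then $\|T\|_2\le1$ and $\|F-T\|_2\le\sigma_N(F)+1/(2\pi s)$.

Let $K=4s$, and let $e_K$ be the piecewise linear interpolant of $e$ on $\mathbb Z/K$. Replace each $e(\xi\cdot x)$ in $T$ by $e_K(\xi\cdot x)$. By (3), the result is
$$T_K(x)=\sum_{k\in\mathbb Z}\operatorname{sinc}^2(k+1/K)\,T((Kk+1)x).$$
Nonzero integer dilations preserve the $L_2$ norm. Hence
$$\|T_K-T\|_2\le2\big(1-\operatorname{sinc}^2(1/K)\big)\le\frac{2\pi^2}{3K^2}\le\frac1{8s}.$$
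The periodic function $\operatorname{Re}T_K$ is thus within $\sigma_N(F)+1/(2s)$ of $F$.

On an interval, a continuous function with $k$ affine pieces is a constant plus a combination of $k$ ReLUs. Put $\alpha'=\lceil\alpha/R^{L-1}\rceil$. On $[0,\alpha']^m$, each term of $\operatorname{Re}T_K$ is a ridge function with at most $4s^4\alpha'$ pieces. These terms form the last layer.

For $l<L$, layer $l$ reduces each coordinate in $[0,R^{L-l}\alpha']$ modulo the integer $R^{L-l-1}\alpha'$. We replace the jumps by steep ramps, which takes fewer than $2R$ neurons per coordinate. The input of the last layer always lies in $[0,\alpha']^m$, so the output is bounded independently of the ramps. The output equals $\operatorname{Re}T_K$ outside a set whose measure tends to $0$ as the ramps steepen. The additional error can therefore be made smaller than $1/(2s)$. ∎

### B.4 Proof of Proposition 3: a single cube

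*One block.* Let $d=28$. Draw independently and uniformly
$$u\in\{\pm1\}^d,\qquad v\in\{0,1\}^d,\qquad\zeta\in\Big\{\zeta\in\mathbb R_{\ge0}^d:\sum_j\zeta_j\le1\Big\},\qquad\Sigma\in[\tfrac14,\tfrac38].$$
Define
$$x_j=\frac{v_j+u_j\zeta_j}{8d}\quad(1\le j\le d),\qquad x_0=\Sigma-\sum_{j=1}^dx_j.$$
Almost surely $0<x_0<\frac12$, the coordinates sum to $\Sigma$, and the product of their signs is $\prod_{j:v_j=0}u_j$.

The law $\mu$ of $(x_0,\dots,x_d)$ has a bounded density on $[-\frac12,\frac12]^{29}$. The uniform law on that cube can thus be written $p\mu+(1-p)\mu'$, for an absolute constant $p\in(0,1)$ and a probability measure $\mu'$.

*The whole cube.* Form $\lfloor m/29\rfloor$ disjoint blocks of 29 coordinates. Declare each block active independently with probability $p$. Sample active blocks from $\mu$, the other blocks from $\mu'$, and leftover coordinates uniformly. The resulting point $x$ is uniform on $C$. By Chernoff's bound, the number $B$ of active blocks is at least $B_0=\lfloor pm/60\rfloor$, except with probability $2^{-\Omega(m)}$.

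Condition on the set of active blocks, on their sums $\Sigma$, and on all coordinates outside them. Assume $B\ge B_0$, and concatenate the vectors $u,v,\zeta$ of the active blocks. Then $x$ is an affine function of $v+X_u$, where $X_u=(u_j\zeta_j)_j$. The sum $\sum_jx_j$ is fixed, so
$$\chi(x)=H(u,v):=\rho_0\prod_{j:v_j=0}u_j$$
for a constant $\rho_0$ with $|\rho_0|\le1$. This is a multiple of a Hadamard matrix of order $2^{dB}$. It satisfies the hypothesis of Lemma 8 with $\lambda=2^{-14B}$.

*The rank.* Within one block, $X_u$ is uniform on a simplex with vertices among $0,\pm\varepsilon_1,\dots,\pm\varepsilon_d$. By Lemma 7(i), its projections in a fixed direction span a space of dimension at most $57\cdot28<2^{11}$. The law of $a\cdot X_u$ is a convolution over the blocks, and convolution is multilinear. These laws therefore span a space of dimension at most $2^{11B}$.

Let $g$ have at most $2^{B_0}$ terms. By Lemma 7(ii), $G=\mathbb E_\zeta g(x)$ has rank at most $2^{12B}$. Put $\bar F=\mathbb E_\zeta F(x)$. Under our conditioning, Jensen's inequality and Lemma 8 give
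$$\mathbb E|F-g|\ge\mathbb E|\bar F-G|\ge\mathbb E[F\chi]-4\cdot2^{-B_0}.$$
When $B<B_0$, use the trivial bound $\mathbb E|F-g|\ge\mathbb E[F\chi]-1$. Averaging over the conditioning proves the proposition. ∎

### B.5 Correlation and spectrum of the $A_n$ boundary

**Lemma 10.** *Let $\chi=\prod_{j=1}^n\operatorname{sq}(t_j)$. Then $\lambda(\chi)\le(2/\pi)^{n-2}$, and $\langle f\chi\rangle\sim\sqrt{3/(2\pi)}\;n^{-3/2}$.*

*Proof.* The function $\chi$ is periodic in $\beta$, and equals $\operatorname{sq}(\sum_j\beta_j)$ almost everywhere on $[-\frac12,\frac12]^m$. Write $\operatorname{sq}(y)=\sum_{k\text{ odd}}a_ke(ky/2)$, where $\sum_k|a_k|^2=1$. Then
$$\hat\chi(\xi)=\sum_{k\text{ odd}}a_k\prod_{j=2}^n\operatorname{sinc}(k/2-\xi_j).$$
Bound all factors of the product but one by $2/\pi$. Cauchy–Schwarz and (3) bound the remaining sum by $1$. This proves the first claim.

Let $\Delta(t)$ be the length of $\{\tau\in[0,1]:\nu(t,\tau)=0\}$. Since $\nu(-t,1-\tau)=-\nu(t,\tau)$ for almost all $\tau$, we have $\Delta(t)=1-q(t)-q(-t)$. The function $\chi$ is even almost everywhere, so Lemma 1 gives

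$$\langle f\chi\rangle=\frac{\langle\chi\rangle+\langle\Delta\chi\rangle}{2h}.\tag{6}$$

The term $\langle\chi\rangle$ is exponentially small by the first claim.

Now $\nu(t,\tau)=0$ exactly when $t$ is congruent modulo $\Lambda_0$ to a point of $[-\tau,1-\tau)^n$, and this point is unique. Put $k_\tau=\operatorname{sq}\cdot\mathbb 1_{[-\tau,1-\tau)}$ and $\varphi(x,\omega)=\int k_{1/2+x}(y)e^{i\omega y}dy$. By Fourier inversion of the $n$-fold convolution,
$$\langle\Delta\chi\rangle=\int_0^1k_\tau^{*n}(0)\,d\tau=\frac1{2\pi}\int_{-1/2}^{1/2}\int_{\mathbb R}\varphi(x,\omega)^n\,d\omega\,dx.$$

We use three properties of $\varphi$.

- The function $k_{1/2+x}$ is $\mathbb 1_{[-1/2,1/2)}$ minus the indicators of two intervals of length $|x|$ in $[-1,1]$. So $\varphi=1-2|x|-\omega^2/24+O(|x\omega|+\omega^4)$ near the origin.
- Except at the origin, $k_{1/2+x}(y)e^{i\omega y}$ does not have constant argument on its support. So $|\varphi|<1$ there.
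- The total variation of $k_{1/2+x}$ is at most $4$. So $|\varphi|\le4/|\omega|$.

By the third property, the range $|\omega|>8$ contributes $O(2^{-n})$. On $|\omega|\le8$, the first two properties and compactness give $|\varphi|\le\exp(-c_1(|x|+\omega^2))$ for some $c_1>0$. Rescale $x$ by $n$ and $\omega$ by $\sqrt n$. Dominated convergence yields
$$n^{3/2}\langle\Delta\chi\rangle\to\frac1{2\pi}\iint_{\mathbb R^2}e^{-2|x|-\omega^2/24}\,d\omega\,dx=\sqrt{6/\pi}.$$
Substituting in (6) finishes the proof. ∎

**Lemma 11.** *Fix $\eta>0$. If $N\ge2^{(\kappa+\eta)n}$, then $\sigma_N(f)\le2^{-\Omega(n)}$. If $N\le2^{(\kappa-\eta)n}$, then $\sigma_N(f)\ge(\frac12-o(1))n^{-3/2}$.*

*Proof. The coefficients.* In the variable $t$, the frequencies are the vectors $\xi\in(\theta+\mathbb Z)^n$ of sum zero, where $\theta\in\{0,\frac1n,\dots,\frac{n-1}n\}$. We call $\theta$ the class of $\xi$.

Recall from B.1 that $q=-r_i$ on $R_i$. The derivative of $q$ along $\mathbf 1/n-\varepsilon_1$ is therefore $\mathbb 1_{R_1}-1/n$. The set $R_1$ has probability $1/n$, and on it $\xi\cdot r=\sum_{j\ge2}\xi_j(r_j-r_1)$. So for $\xi\ne0$,
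$$2\pi|\xi_1|\,|\hat q(\xi)|=\frac1n\prod_{j\ge2}|\operatorname{sinc}\xi_j|.$$
The same holds for every other index. A nonzero frequency of class $0$ has two nonzero integer coordinates, so its coefficient vanishes. For $\theta\ne0$ we obtain

$$|\hat f(\xi)|^2=\frac{\prod_{j=1}^np_\theta(\xi_j)}{4h^2n^2\sin^2\pi\theta},\qquad p_\theta=\operatorname{sinc}^2\text{ on }\theta+\mathbb Z.\tag{7}$$

By (3), $p_\theta$ is a probability distribution. Under $p_\theta^{\otimes n}$ the sum $\sum_j\xi_j$ is an integer. Using (3) again, together with $e(n\theta)=1$,

$$p_\theta^{\otimes n}\Big(\sum_j\xi_j=0\Big)=\int_0^1\big(1-y+y\,e(\theta)\big)^ndy=\frac1{n+1}.\tag{8}$$

*Typical frequencies.* Let $\gamma(x)=2\log_2\big(\pi(\lfloor|x|\rfloor+\frac12)\big)$. On $\theta+\mathbb Z$, each value of $\lfloor|x|\rfloor$ is taken twice, so $2^{-\gamma}$ is a probability distribution there. Under this distribution the law of $\gamma$ does not depend on $\theta$. Its mean is $\kappa$, and $2^{\gamma/4}$ is integrable. By Chernoff's bound, under the product distribution $2^{-\sum_j\gamma(\xi_j)}$,

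$$\Pr\Big(\Big|\sum_j\gamma(\xi_j)-\kappa n\Big|>\frac{\eta n}2\Big)\le2^{-\Omega(n)}.\tag{9}$$

*Upper bound.* Let $k\ge1$, $b=k+\frac12$, $x=\frac12-\theta$ and $y=x^2/b^2$. The $p_\theta$-mass of the two points with $\lfloor|\cdot|\rfloor=k$ is
$$\frac2{\pi^2b^2}\cdot\frac{(1+y)\cos^2\pi x}{(1-y)^2}\le\frac2{\pi^2b^2}.$$
The inequality holds because $0\le\cos\pi x\le1-4x^2\le1-9y$. So $\gamma$ is stochastically smaller under $p_\theta$ than under $2^{-\gamma}$, and the upper tail bound in (9) also holds under $p_\theta^{\otimes n}$.

Keep $\xi=0$ and, in each nonzero class, the frequencies with $\sum_j\gamma(\xi_j)\le(\kappa+\eta/2)n$. There are at most $n2^{(\kappa+\eta/2)n}$ of them. By (7) and $\sin\pi\theta\ge2/n$, the discarded energy is $2^{-\Omega(n)}$.

*Lower bound.* Take $\theta=\lfloor n/2\rfloor/n$. Then $p_\theta\le(1-1/n)^{-2}2^{-\gamma}$, and so $p_\theta^{\otimes n}(\xi)\le16\cdot2^{-\sum_j\gamma(\xi_j)}$. By (9), any set of at most $2^{(\kappa-\eta)n}$ points has $p_\theta^{\otimes n}$-mass at most $16(2^{-\eta n/2}+2^{-\Omega(n)})$. With (7) and (8), this gives
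$$\sigma_N(f)^2\ge\frac1{4h^2n^2}\Big(\frac1{n+1}-2^{-\Omega(n)}\Big).\qquad∎$$

### B.6 Proof of Theorem 4

#### Proof of 1

For $\beta\in[0,1]^m$, put $x_j=\frac12-\beta_j$. Then $\operatorname{sq}(\beta_j)=\operatorname{sign}(x_j)$ almost everywhere, and $\operatorname{sq}(t_1)$ is a function of $\sum_jx_j$. So the checkerboard of Lemma 10 has the form required by Proposition 3.

On the cube, the error is therefore at least $(\sqrt{3/(2\pi)}-o(1))n^{-3/2}$. By (1), the cube fills more than half of $\mathcal D_0$. Finally $\frac12\sqrt{3/(2\pi)}>\frac13$.

#### Proof of 2

Apply Theorem 2 with $s=n$. Condition (2) gives $P\le\alpha/n^5$. In particular $\alpha\ge n^5$, so $Q$ fills a fraction $1-o(1)$ of $\mathcal D_M$. Also $Pw_L\le(w+1)^L$.

In the first case, $N\le n^{19}2^{0.65n}$. Since $\log_2(\pi/2)>0.651$, Lemma 10 shows that $N\lambda(\chi)$ is exponentially small. The $L_1$ error is at least $(\sqrt{3/(2\pi)}-o(1))n^{-3/2}$.

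In the second case we may assume $\eta<1$, and then $N\le2^{(\kappa-\eta/2)n}$. By Lemma 11, the $L_2$ error is at least $(\frac12-o(1))n^{-3/2}$.

#### Proof of 3

On $\mathcal D_M$ we have $|t_j|\le2n\alpha$. Let $R=\lceil(4n\alpha)^{1/(L-1)}\rceil$ and $K=\lceil2/\epsilon\rceil$.

As in B.3, the first $L-2$ layers reduce each $t_j+2n\alpha\in[0,R^{L-1}]$ to some $t_j'\in[0,R]$ congruent to $t_j$ modulo $1$. Since $\sum_jt_j=0$,
$$\nu(t,\tau)=\sum_j\big(\lfloor t_j'+\tau\rfloor-t_j'\big).$$
Layer $L-1$ evaluates this for $\tau=0,\frac1K,\dots,\frac{K-1}K$, using $O(nRK)$ neurons. With jumps replaced by ramps, all these values are exact outside a set of arbitrarily small measure.

The last layer averages $\operatorname{ReLU}(-\nu)-\operatorname{ReLU}(-\nu-1)$ over the $K$ values of $\tau$. The result $\tilde q$ always lies in $[0,1]$. Outside the exceptional set, it is the proportion of grid points smaller than $q$, so $|\tilde q-q|\le1/K$. The output $(1-\tilde q)/h$ thus has error at most $\epsilon$. The width is $O(nRK)=O(n^2\epsilon^{-1}2^{M/(L-1)})$.

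#### Proof of 4

Put $X=(\kappa+\eta)n$. If $(L-1)X>M$, then $L\ge2$ and $M/(L-1)<(M+X)/L$, so item 3 suffices.

Otherwise let $N=\lceil2^X\rceil$ and $R=\lceil2^{(M+X)/L}\rceil$. Then $N\le R$ and $N\alpha\le2R^L$. Apply part 2 of Theorem 2 on $[0,\alpha+1]^m\supset\mathcal D_M$, with $s=\max(n,\lceil4n^a\rceil)$. The width is $O(s^4R)$.

Since $\alpha\ge n^5$, this cube has less than twice the volume of $\mathcal D_M$. The error on $\mathcal D_M$ is at most $2(\sigma_N(f)+1/s)$, which is below $n^{-a}$ by Lemma 11. ∎

### B.7 Proof of Theorem 6: the lattice $D_n$

The Cartesian coordinates of $\sum_{j\ge2}\beta_jb_j$ are $y_j=\beta_j$ for $2\le j<n$, and $y_n=2\beta_n+\sum_{j=2}^{n-1}\beta_j$. The two layers have heights $0$ and $1$. They project onto the integer vectors of even and odd sum respectively.

Rounding gives the closest integer vector to $y$. Changing its parity adds at best $\min_j(1-2|y_j-\lfloor y_j\rceil|)$ to the squared distance. Let $\operatorname{tri}(y)=\frac12-\operatorname{dist}(y,2\mathbb Z)$. Equating the distances to the two layers gives

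$$F:=f-\tfrac12=\chi\cdot\min_{2\le j\le n}|\operatorname{tri}(y_j)|,\qquad\chi=\prod_{j=2}^n\operatorname{sq}(y_j).\tag{10}$$

The function $F$ is $1$-Lipschitz for $\|y\|_\infty$, hence $2$-Lipschitz for $\|\beta\|_1$. On $\mathcal D_M$, as on $[0,1]^m$, the $y_j$ are independent and uniform modulo $1$. So $|F|$ is the minimum of $n-1$ independent uniform variables on $[0,\frac12]$, and
$$\|F\|_1=\langle F\chi\rangle=\frac1{2n}.$$

#### Proof of 1

Fix $\beta_n$. In the $n-2$ variables $\frac12-\beta_j$, the function $\chi$ has the form required by Proposition 3. Apply the proposition to $F$ and $g-\frac12$, and average over $\beta_n$. The error is at least $\frac1{2n}-2^{-c_0(n-2)}$, which gives the lower bound for any $c<c_0$.

For the upper bound, write $F=\int_0^{1/2}\chi\,\mathbb 1[\min_j|\operatorname{tri}(y_j)|>\tau]\,d\tau$. Consider the integer
$$Z_\tau=\sum_{j=2}^n\Big((\lfloor y_j\rceil\bmod2)+n\,\mathbb 1[|\operatorname{tri}(y_j)|\le\tau]\Big)\in[0,n^2].$$
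The integrand equals $(-1)^{Z_\tau}$ if $Z_\tau<n$, and $0$ otherwise.

A first layer of $O(n^2)$ neurons computes $Z_\tau$ outside an arbitrarily small subset of $\mathcal D_0$. A second layer of $O(n)$ neurons interpolates the integrand by a function of $Z_\tau$ bounded by $1$. The integrand is monotone in $\tau$, so a Riemann sum with $O(1/\epsilon)$ nodes has error at most $\epsilon/2$.

#### Proof of 2

Every Fourier coefficient of $\operatorname{sq}$ has modulus at most $2/\pi$, and the linear map $\beta\mapsto y$ is invertible. Hence $\lambda(\chi)\le(2/\pi)^{n-1}$. Apply Theorem 2 with $s=n$, exactly as in B.6. The error on $Q$ is at least
$$(1-3/n)\Big(\frac1{2n}-2n^{-3}-2^{-\Omega(n)}\Big),$$
and $Q$ fills a fraction $1-O(n^{-5})$ of $\mathcal D_M$.

#### Proof of 3

On $\mathcal D_M$, all $y_j$ lie in $[0,2^k]$ with $k=M+\lceil\log_2(n+1)\rceil$. Apply the foldings $y\mapsto|y-2^i|$ for $i=k-1,\dots,1$. They preserve $\operatorname{tri}$ and bring $y$ into $[0,2]$, where $\operatorname{tri}(y)=|y-1|-\frac12$. So $k$ layers, with two neurons per coordinate, compute every $\operatorname{tri}(y_j)$.

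By (10), it remains to combine these $n-1$ values with the associative operation
$$(x,x')\mapsto\operatorname{sign}(xx')\min(|x|,|x'|)=\tfrac12\big(|x+x'|-|x-x'|\big).$$
This takes four neurons per pair and two for an unpaired value. A binary tree of depth $\lceil\log_2(n-1)\rceil$ completes the network. ∎
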